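# The Hyvärinen score for stationary time series: two thresholds for consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prequential Hyvärinen score is a substitute for the log-evidence that tolerates vague priors. Shao, Jacob, Ding and Tarokh proved its consistency for state-space models under strong conditions. Their experiments suggested that consistency extends to a Lévy-driven stochastic volatility model. We find where it stops in that model. All five parameters may be unknown, with a Normal or flat prior on the location and any compactly supported prior on the others. Let $\nu$ be the shape of the Gamma law of the spot variance, and $T$ the sample size. For prior-almost every parameter with $\nu>1$, the score divided by $T$ converges, and the true model eventually beats an i.i.d. Normal model. For prior-almost every parameter with $\nu<1$, it loses infinitely often. The score divided by $T^{1/\nu}$ then has an explicit limit law and the error probability has a positive limit, both in prior mean. We also study a stationary population model with known growth and noise parameters. There, a second threshold separates almost sure detection of density dependence from its false rejection with probability tending to one.

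**Keywords:** model selection, prequential score, stable law, state-space model, stochastic volatility

## 1 Introduction

### 1.1 Consistency of the Hyvärinen score

Under a vague prior, the marginal likelihood carries a factor that reflects the width of the prior rather than the data. Dawid and Musio (2015) avoid this factor by assessing successive predictive densities with the score of Hyvärinen (2005),

$$\mathcal H(y,p)=2(\log p)''(y)+\{(\log p)'(y)\}^2 .$$

The model $M$ with the smallest value of

$$\mathcal H_T(M)=\sum_{t\le T}\mathcal H\big(Y_t,\,p_M(\cdot\mid Y_{1:t-1})\big)$$

is selected. Shao et al. (2019) made this criterion computable for state-space models. Their Theorem 2 shows that score differences divided by $T$ converge, and that a well-specified model eventually beats a misspecified one. Its explicit sufficient conditions include two-sided bounds on the latent transition density and bounded derivatives of the observation log-density. Their own examples violate these conditions, and Section S7.2.3 of their supplement takes the experiments as evidence that weaker conditions suffice.

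We determine how far this holds in their one-factor stochastic volatility example. The answer depends on $\nu=\xi^2/\omega^2$, where $\xi$ and $\omega^2$ are the mean and variance of the spot variance. For $\nu>1$ the score obeys the expected law of large numbers. For $\nu<1$, essentially all of it comes from a number of observations that does not grow with $T$, and its sign stays random. The true model can then lose to Normal white noise. This happens although the data are stationary and exponentially mixing, have moments of all orders, and have smooth predictive densities. The exponential priors of rate $1/5$ that Shao et al. place on $\xi$ and $\omega^2$ give the region $\nu<1$ a probability of about $0.31$.

A second example, from population dynamics, shows that the error probability can tend to one.

The closest earlier results are sufficient conditions for consistency. Besides Shao et al., Dawid and Musio (2015, Sections 4 and 6.1) treat score increments of comparable size, and Gaussian predictions whose variances stay away from zero. Jewson and Rossell (2022) prove consistency for a different, non-prequential use of the score. On the negative side, Hans and Peruggia (2015) show numerically that the score is sensitive to outliers.

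Limits driven by clusters of extremes are classical for heavy-tailed stationary sums (Davis and Hsing, 1995; Davis and Mikosch, 1998), and we borrow that point of view. Our summands, however, are not stationary, and they involve an intractable filter and a five-dimensional posterior. The main step is to show that the latent quantities can be estimated from the data at the few times that matter. The posterior must then be accurate at those times too, so no analysis of the filter is needed.

Section 2 treats the volatility model and Section 3 the population model. Section 4 lists what remains open. Proofs are in the supplement, Sections S1 to S3.

### 1.2 Terminology and notation

Following Shao et al., we call $\mathcal H_T(M)$ the *H-score* and $\mathcal H_T(M_2)-\mathcal H_T(M_1)$ the *H-factor of $M_1$ against $M_2$*. Positive H-factors favor $M_1$. Gamma and exponential laws are parametrized by their rates. We write $x_+=\max(x,0)$, and $O_P$, $o_P$ for orders in probability.

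## 2 H-score for a Lévy-driven stochastic volatility model

### 2.1 Model and priors

The model $M_1$ is due to Barndorff-Nielsen and Shephard (2001), and we parametrize it as in Chopin et al. (2013). Write $\theta=(\mu,\vartheta)$ with $\vartheta=(\beta,\lambda,\xi,\omega^2)$, and set

$$\nu=\xi^2/\omega^2,\qquad \alpha=\xi/\omega^2,\qquad q=e^{-\lambda}.$$

Jump times $\tau_i$ form a Poisson process of rate $\lambda\nu$ on $\mathbb R$, and jump sizes $J_i$ are independent $\mathrm{Exp}(\alpha)$ variables. With independent standard Normal variables $\varepsilon_t$,

$$Z(s)=\sum_{\tau_i\le s}J_ie^{-\lambda(s-\tau_i)},\qquad V_t=\int_{t-1}^tZ(s)\,ds,\qquad Y_t=\mu+\beta V_t+V_t^{1/2}\varepsilon_t .$$

The spot variance $Z(s)$ has the law $\mathrm{Gamma}(\nu,\alpha)$.

**Assumption A.** *The prior $\pi$ of $\vartheta$ has compact support in $\mathbb R\times(0,\infty)^3$. Independently, $\mu\sim\mathcal N(0,\sigma_0^2)$ with $\sigma_0\in[0,\infty]$.*

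Here $\sigma_0=0$ means that $\mu=0$ is known, and $\sigma_0=\infty$ means the flat prior. Nothing else is required of $\pi$. It may be a point mass, or the prior of Shao et al. truncated to an arbitrarily large compact box.

Let $\mathbb P$ be the law obtained by drawing the parameter from the prior and the data from the model. Under the flat prior the H-score is invariant under shifts of the data, and we take $\mu=0$ in $\mathbb P$. We write $\mathbb P_\vartheta$ and $\mathbb P_\theta$ for the conditional laws given $\vartheta$ and $\theta$. In this section H-scores are summed from $t=3$, from which point every predictive density is positive and infinitely differentiable.

### 2.2 Consistency above the threshold

Define the Fisher information rate and the marginal variance by

$$\mathcal I(\vartheta)=\mathbb E_\theta\Big[\big\{\partial_y\log p_\theta(Y_0\mid Y_{-\infty:-1})\big\}^2\Big],\qquad v(\vartheta)=\mathrm{Var}_\theta(Y_0).$$

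**Theorem 1.** *The rate $\mathcal I(\vartheta)$ is finite if and only if $\nu>1$. Under Assumption A, $\mathbb P$-almost surely on $\{\nu>1\}$,*

$$\frac1T\mathcal H_T(M_1)\longrightarrow-\mathcal I(\vartheta)<-\frac1{v(\vartheta)} .$$

As a competitor $M_2$, take i.i.d. Normal observations with unknown mean and variance and a conjugate prior. Then $\mathcal H_T(M_2)/T\to-1/v(\vartheta)$ almost surely for every $\nu$ (Section S2.2). So the H-factor eventually selects $M_1$ when $\nu>1$.

With proper priors, the Bayes factor eventually selects $M_1$ $\mathbb P$-almost surely, whatever $\nu$ is. Indeed $Y_0$ is not Normal under $\mathbb P_\theta$, so the ergodic theorem makes the two prior predictive laws mutually singular.

### 2.3 Inconsistency below the threshold

Suppose $\nu<1$. Let $(u_i,x_i)$ be the points of a Poisson process on $[0,1]\times(0,\infty)$ with intensity $c\,\nu x^{-\nu-1}du\,dx$, where

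$$c=\frac{1-q^\nu}{\Gamma(1+\nu)}\Big(\frac{\alpha\lambda q}{1-q}\Big)^{\nu}.$$

For integers $j\ge0$, define

$$p_{ij}=x_iq^j,\qquad s_{ij}=\frac{x_iq^{j+1}+\sum_{l:\,u_l<u_i}x_l}{1-q},\qquad
d_{ij}=\begin{cases}p_{ij}&\text{if }\sigma_0=0,\\[2pt] \dfrac{p_{ij}s_{ij}}{p_{ij}+s_{ij}}&\text{if }\sigma_0>0.\end{cases}$$

The $d_{ij}$ are summable because $\nu<1$. With independent standard Normal variables $\eta_{ij}$, set

$$\Lambda_\vartheta=\sum_{i,j}d_{ij}(\eta_{ij}^2-2),\qquad e(\vartheta)=\Pr(\Lambda_\vartheta>0).$$

**Theorem 2.** *Suppose that Assumption A holds. Let $M_2$ be any model with $\mathcal H_T(M_2)=O(T)$, $\mathbb P$-almost surely. Then $0<e(\vartheta)<1$ whenever $\nu<1$, and the following hold as $T\to\infty$.*

*(a) The rescaled H-score has a random limit:*
$$\int_{\{\nu<1\}}\sup_x\Big|\mathbb P_\vartheta\big(T^{-1/\nu}\mathcal H_T(M_1)\le x\big)-\Pr(\Lambda_\vartheta\le x)\Big|\,\pi(d\vartheta)\to0 .$$

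*(b) The probability of selecting $M_2$ does not vanish:*
$$\int_{\{\nu<1\}}\Big|\mathbb P_\vartheta\big(\mathcal H_T(M_2)<\mathcal H_T(M_1)\big)-e(\vartheta)\Big|\,\pi(d\vartheta)\to0 .$$

*(c) $\mathbb P$-almost surely on $\{\nu<1\}$,*
$$\liminf_{T\to\infty}\frac1T\big(\mathcal H_T(M_2)-\mathcal H_T(M_1)\big)=-\infty .$$

The condition on $M_2$ covers the Normal model above, and every model whose H-score obeys a law of large numbers with a finite limit.

Each point $(u_i,x_i)$ represents a long stretch without jumps, ending near time $u_iT$. Along it the precision $1/V_t$ grows geometrically, up to $x_iT^{1/\nu}$. The H-score weights each observation by its predictive precision, so the ends of a few stretches outweigh the rest of the sample. The term $s_{ij}$ represents the information about $\mu$ gathered so far. Uncertainty about $\mu$ thus survives in the limit, while uncertainty about $\vartheta$ does not.

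When $\mu$ is known, $\Lambda_\vartheta$ is strictly $\nu$-stable. Put $\zeta=\sum_{j\ge0}q^j(\eta_{1j}^2-2)$. The positivity formula for stable laws (Zolotarev, 1986) gives

$$e(\vartheta)=\frac12+\frac1{\pi\nu}\arctan\left(\frac{\mathbb E[\mathrm{sgn}(\zeta)|\zeta|^\nu]}{\mathbb E|\zeta|^\nu}\tan\frac{\pi\nu}2\right).$$

This tends to $\Pr(\chi_1^2>2)\approx0.157$ as $\nu\to0$ and $\lambda\to\infty$. It is small when $\lambda$ is small, since Chebyshev's inequality bounds it by $2(1-q)$. For the natural test of $\mu=0$, by contrast, there is a lower bound that does not involve $\lambda$.

**Corollary 1.** *Let $M^0$ and $M^\infty$ be the versions of $M_1$ with $\sigma_0=0$ and $\sigma_0=\infty$, with the same compactly supported $\pi$. Let the data have $\mu=0$. There is a function $\kappa:(0,1)\to(0,1)$ such that, for every measurable $A\subseteq\{\nu<1\}$,*

$$\liminf_{T\to\infty}\ \mathbb P\big(\mathcal H_T(M^\infty)<\mathcal H_T(M^0),\ \vartheta\in A\big)\ge\int_A\kappa(\nu)\,\pi(d\vartheta).$$

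## 3 H-score for a population model

Shao et al. also use the H-factor to ask whether the growth of a population depends on its density. We ask the same question of an exactly observed Beverton–Holt model,

$$Y_t=\frac{G_tY_{t-1}}{r+bY_{t-1}},\qquad G_t\overset{\text{i.i.d.}}{\sim}\mathrm{Gamma}(k,1).$$

The parameters $k>2$ and $r>0$ are known. Model $M_1$ has $b\sim\mathrm{Unif}(0,B)$, and model $M_2$ has $b=0$. Both condition on $Y_0$. For $b>0$, a stationary ergodic solution exists when $r<\bar r=\exp(\mathbb E\log G_1)$. Jensen's inequality gives $\bar r>k-1$.

**Theorem 3.** *Let the data be the stationary solution with $r<\bar r$ and $b=b_\star\in(0,B)$. The log-Bayes factor of $M_1$ against $M_2$ tends to $+\infty$ almost surely, and*

$$\frac1T\big(\mathcal H_T(M_2)-\mathcal H_T(M_1)\big)\longrightarrow
\begin{cases}b_\star^2\quad\text{almost surely}&\text{if }r<k-1,\\ -\infty\quad\text{in probability}&\text{if }k-1<r<\bar r.\end{cases}$$

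For example, with $k=5$ the wrong model is selected with probability tending to one for every $r\in(4,4.5]$.

The score is proper at each step, because $k>2$ removes the boundary term at zero. In both regimes, the Fisher divergence between the true predictive density and that of $M_2$ equals $b_\star^2$ at every time. What fails in the second regime is the unconditional integrability of the score differences.

## 4 Discussion

Assumptions A10 and A12(b) of Shao et al. ask that the stationary score be integrable. Theorems 1 and 2 show that this cannot be replaced by mixing, by moments of the observations, or by smoothness of the predictive densities. In their volatility model it is a real restriction on the parameter.

Several cases are not covered. We do not settle model selection at the boundaries $\nu=1$ and $r=k-1$. We need a compactly supported $\pi$, so the untruncated prior of Shao et al. is excluded. For a diffuse $\pi$, our statements hold almost everywhere or in prior mean, rather than at every parameter. Theorem 3 uses the fact that $k$ and $r$ are known, and it does not concern the discrete H-score. Finally, all results are about the exact score on the original scale of the data.

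# Supplement

## S1 Identities for the H-score

Except in Section S2.5, we work with the volatility model under Assumption A. The letter $C$ denotes constants that depend only on the support of $\pi$ and on any indicated subscripts. Let $P_t=1/V_t$, and let $\mathcal G$ be the $\sigma$-field generated by $\vartheta$ and the jumps.

If $\sigma_0<\infty$, let $\mathcal F_t=\sigma(Y_{1:t})$. If $\sigma_0=\infty$, let $\mathcal F_t=\sigma(Y_s-Y_1:1\le s\le t)$. In the latter case, integrating the likelihood over $\mu$ gives the density of these differences. So in all cases the predictive density is a conditional density under $\mathbb P$ given $\mathcal F_{t-1}$, up to a shift by $Y_1$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

Since $Z(s+1)\ge qZ(s)$,

$$V_{t+1}\ge qV_t,\quad\text{with equality if there is no jump in }(t-1,t+1]. \tag{s1}$$

For an integer $m\ge1$, define the observable quantity

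$$W_t=\max\Big\{1,\Big[\sum_{j=1}^m(Y_{t-j}-Y_t)^2\Big]^{-1}\Big\}.$$

If $V_t<1$, then (s1) gives $|Y_{t-j}-Y_t|\le C_mV_t^{1/2}(1+|\varepsilon_{t-j}|+|\varepsilon_t|)$ for $j\le m$. If $V_t\ge1$, then $P_t\le W_t$. Hence

$$P_t\le C_mW_t\Big(1+\sum_{j=0}^m\varepsilon_{t-j}^2\Big). \tag{s2}$$

Given $\mathcal G$, the model is a Normal location model. If $\sigma_0=0$, put $D_t=P_t$ and $\psi_t=P_t^{1/2}\varepsilon_t$. If $\sigma_0>0$, put

$$S_t=\sigma_0^{-2}+\sum_{s=1}^tP_s,\qquad N_t=-\mu\sigma_0^{-2}+\sum_{s=1}^tP_s^{1/2}\varepsilon_s,$$

$$D_t=\frac{(S_t-S_{t-1})S_{t-1}}{S_t},\qquad \psi_t=\frac{S_{t-1}N_t}{S_t}-N_{t-1}. \tag{s3}$$

By conjugacy, given $\mathcal G$ and $\mathcal F_{t-1}$, the new observation is Normal with precision $D_t\le P_t$. Its deviation from its conditional mean is $\psi_t/D_t$. The innovations $\eta_t=\psi_t/D_t^{1/2}$, $t\ge2$, are therefore i.i.d. standard Normal and independent of $\mathcal G$.

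For $t\ge3$, (s1) and (s2) with $m=1$ show that $\mathbb E_{t-1}[P_t^p]<\infty$ almost surely, for every $p>0$. The predictive density $p_t$ is thus a Normal mixture that can be differentiated under the integral any number of times. Bayes' formula gives $p_t'/p_t=-\mathbb E_t\psi_t$ and $p_t''/p_t=\mathbb E_t[\psi_t^2-D_t]$ at $Y_t$. So the $t$-th term of the H-score is

$$H_t=2\,\mathbb E_t[\psi_t^2-D_t]-(\mathbb E_t\psi_t)^2. \tag{s4}$$

If we also condition on $\mu$ and the past noise, we obtain (s4) with $(P_t,P_t^{1/2}\varepsilon_t)$ in place of $(D_t,\psi_t)$. These are instances of the identities of Dawid and Musio (2015) and Shao et al. (2019).

A forecaster who knew $\mathcal G$ would score

$$H_t^\circ=\psi_t^2-2D_t=D_t(\eta_t^2-2).$$

From now on, fix $m>4\max\nu$, with the maximum taken over the support of $\pi$. For $t>m$, put $Q_t=C(1+\eta_t^2)(1+\sum_{j=0}^m\varepsilon_{t-j}^2)$, with $C\ge1$ large enough that $(1+\eta_t^2)P_t\le W_tQ_t$. Each conditional moment of $Q_t$ given $\mathcal G$ is bounded by a constant, and

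$$|H_t|\le3W_t\,\mathbb E_tQ_t,\qquad|H_t^\circ|\le2W_tQ_t. \tag{s5}$$

## S2 Proofs of the main results

### S2.1 Intermediary results

Write $a=T^{1/\nu}$, so that $Ta^{-\nu}=1$. The following lemmas are proved in Section S3.

**Lemma 1.** *For $\vartheta$ in the support of $\pi$:*

*(a) $\mathbb P_\vartheta(P_t>x)\le Cx^{-\nu}$ for $x>0$, and $\mathbb P_\vartheta(P_t>x)\ge x^{-\nu}/C$ for $x\ge1$. Moreover $x^\nu\,\mathbb P_\vartheta(P_t>x)\to c/(1-q^\nu)$ as $x\to\infty$.*

*(b) For fixed $k\ge1$, $\mathbb P_\vartheta(P_t>x,\text{ some jump in }(t-k,t])=o(x^{-\nu})$.*

*(c) Under $\mathbb P_\vartheta$, the sequence $\big((Z(s))_{t-1\le s\le t},\varepsilon_t\big)$ is absolutely regular, with coefficient at most $Ce^{-n/C}$ at lag $n$.*

**Lemma 2.** *For $x\ge1$, $L\ge1$ and $p\ge0$:*

*(a) $\mathbb E_\vartheta[Q_t^p\mathbf 1\{W_t>x\}]\le C_px^{-\nu}$ and $\mathbb P_\vartheta(W_t>x)\ge x^{-\nu}/C$.*

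*(b) $\mathbb P_\vartheta(W_t>x,\,P_t\le x/L)+\mathbb P_\vartheta(P_t>x,\,W_t\le x/L)\le CL^{-1/4}x^{-\nu}$.*

**Lemma 3.** *On $\{\nu<1\}$, $a^{-1}\sum_{t=3}^T|H_t-H_t^\circ|\to0$ in $\mathbb P$-probability.*

**Lemma 4.** *Fix $\vartheta$ with $\nu<1$. The decreasing rearrangements of $(P_t/a)_{3\le t\le T}$ and $(D_t/a)_{3\le t\le T}$ converge jointly in law, in $\ell^1\times\ell^1$, to those of $(p_{ij})$ and $(d_{ij})$.*

### S2.2 Proof of Theorem 1

*Finiteness of the rate.* The argument for (s4) also applies under $\mathbb P_\theta$ with the infinite past. It gives $\mathcal I=\mathbb E_\theta\bar\psi^2$, where $\bar\psi=\mathbb E_\theta[P_0^{1/2}\varepsilon_0\mid Y_{-\infty:0}]$. Hence $\mathcal I\le\mathbb E_\theta P_0$, which is finite for $\nu>1$.

Conversely, a smooth density $p$ with Fisher information $I$ satisfies $\sup p\le\int|p'|\le I^{1/2}$. Thus $\mathcal I\ge\mathbb E_\theta f^2$, where

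$$f=p_\theta(\mu\mid Y_{-\infty:-1})=\mathbb E_\theta\big[(P_0/2\pi)^{1/2}e^{-\beta^2V_0/2}\bigm| Y_{-\infty:-1}\big].$$

Let $L$ be a large constant and $x\ge1$. On $\{P_0>Lx\}$, (s1) and (s2) show that $W_{-1}>x$ with probability at least $1/2$ given $\mathcal G$. So $\mathbb E_\theta[f\mathbf 1\{W_{-1}>x\}]\ge x^{1/2-\nu}/C$. By Cauchy–Schwarz and Lemma 2(a),

$$\mathbb E_\theta[f^2\mathbf 1\{W_{-1}>x\}]\ge x^{1-\nu}/C.$$

For $\nu\le1$ this does not vanish as $x\to\infty$, so $\mathcal I=\infty$.

*Convergence.* We follow Breiman's (1957) proof of the ergodic theorem for entropy. His lemma concerns an ergodic shift $\mathsf S$. It states that if $h_n\to h$ almost surely and $\sup_n|h_n|$ is integrable, then $T^{-1}\sum_{t\le T}h_{t-1}\circ\mathsf S^t\to\mathbb Eh$ almost surely.

Let $\mathcal F_{-n:0}$ be defined like $\mathcal F_{n+1}$, from $Y_{-n:0}$. Put $A=P_0(\varepsilon_0^2-1)/W_0$ and $A'=(P_0/W_0)^{1/2}\varepsilon_0$. By (s2), both have moments of all orders under $\mathbb P$. For $t>m$ we have $H_t=h_{t-1}\circ\mathsf S^t$, where

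$$h_n=W_0\big(2\,\mathbb E[A\mid\mathcal F_{-n:0}]-\mathbb E[A'\mid\mathcal F_{-n:0}]^2\big),\qquad n\ge m.$$

By martingale convergence, $h_n\to h_\infty$ almost surely. By Doob's inequality, $\sup_n|h_n|/W_0$ has all moments under $\mathbb P$, hence under $\mathbb P_\theta$ for almost every $\theta$. By Lemma 2(a), $W_0\in L^p(\mathbb P_\theta)$ for $p<\nu$. When $\nu>1$, Hölder's inequality and Breiman's lemma give $\mathcal H_T(M_1)/T\to\mathbb E_\theta h_\infty$.

To identify the limit, let $\bar Y_t=Y_t-\mathbb E_\theta Y_0$. The variables $\mathbb E[A\mid Y_{-n:0},\theta]$ and $\mathbb E[A'\mid Y_{-n:0},\theta]$ are expressed through $W_0$ and derivatives of the conditional density of $\bar Y_0$. They are therefore functions of $\bar Y_{-n:0}$ and of its law under $\mathbb P_\theta$. The ergodic theorem recovers both from the differences of the $Y_t$, $t\le0$. So these variables and their limits are $\mathcal F_{-\infty:0}$-measurable, up to null sets.

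The conditioning in $h_\infty$ may thus be replaced by conditioning on $(Y_{-\infty:0},\theta)$. Since $\mathbb E_\theta[P_0(\varepsilon_0^2-1)]=0$, we get $\mathbb E_\theta h_\infty=-\mathcal I$.

*Strict inequality.* Gaussian integration by parts gives $\mathbb E_\theta[\bar\psi g(Y_0)]=\mathbb E_\theta g'(Y_0)$ for smooth Lipschitz $g$. Taking $g(Y_0)=\bar Y_0$ gives $\mathcal Iv\ge1$. Equality would force $\bar\psi=\bar Y_0/v$, and then $Y_0$ would be Normal by Stein's characterization. But $V_0$ is at least a multiple of the Gamma variable $Z(-1)$, so $\mathbb E_\theta e^{uY_0}=\infty$ for large $u$. □

*The Normal competitor.* Its predictive density is a Student density with $t+O(1)$ degrees of freedom. Its location and squared scale converge to $\mathbb E_\theta Y_0$ and $v$. Since $Y_t^2/t\to0$ almost surely, its $t$-th score is $\bar Y_t^2/v^2-2/v+o(1+\bar Y_t^2)$. The average therefore tends to $-1/v$.

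### S2.3 Proof of Theorem 2

Given the weights $d_{ij}$, the law of $\Lambda_\vartheta$ is continuous, is unbounded above, and has negative mean. Hence $0<e(\vartheta)<1$.

The $\eta_t$ are independent of $\mathcal G$. Also, changing the weights by $\epsilon$ in $\ell^1$ changes the sum $\sum d(\eta^2-2)$ by at most $3\epsilon$ in $L^1$. Lemma 4 thus shows that $a^{-1}\sum_tH_t^\circ$ converges in law to $\Lambda_\vartheta$ under $\mathbb P_\vartheta$. Lemma 3 and the continuity of the limit law give (a). Since $T=o(a)$, they also give (b).

For (c), choose a subsequence along which Lemma 3 holds almost surely. By Lemma 4, the variables $\sum_tD_t/a$ and $a/\max_tD_t$ are tight. By Fatou's lemma, there is almost surely a finite $\mathcal G$-measurable $L$ such that both are at most $L$ infinitely often along the subsequence. At each such $T$,

$$\mathbb P\Big(\sum_tH_t^\circ\ge a\Bigm|\mathcal G\Big)\ge\Pr\big(\chi_1^2\ge L(2L+1)\big)>0.$$

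So, along the subsequence, the event $\{\limsup a^{-1}\sum_tH_t^\circ\ge1\}$ has positive probability given $\mathcal G$. It is a tail event for $(\eta_t)$, so this probability is one. Hence $\limsup\mathcal H_T(M_1)/a\ge1$ almost surely, which proves (c). □

### S2.4 Proof of Corollary 1

Let $D_t$ and $\eta_t$ refer to $M^\infty$. Lemma 3, applied to both models, shows that $\mathcal H_T(M^\infty)-\mathcal H_T(M^0)=\Delta+o_P(a)$, where

$$\Delta=\sum_{t=3}^T\big\{D_t(\eta_t^2-2)-P_t(\varepsilon_t^2-2)\big\}.$$

Given $\mathcal G$, this is a constant plus a quadratic form in $\varepsilon_{1:T}$, with mean $\mathsf m=\sum_{t\ge3}(P_t-D_t)$. At the unit vector $\varepsilon_t=(P_t/S_T)^{1/2}$, every $\eta_t$ vanishes and the form equals $-\mathsf c$, where $\mathsf c=\sum_{t\ge3}P_t^2/S_T$. Diagonalizing the form gives

$$\Delta=\mathsf m-\mathsf c'(\chi_1^2-1)+R,\qquad\mathsf c'\ge\mathsf c,$$

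where $R$ is a centered Gaussian quadratic form independent of $\chi_1^2$.

Such forms satisfy $\mathbb ER^4\le15(\mathbb ER^2)^2$, so Hölder's inequality gives $(\mathbb E|R|)^2\ge\mathbb ER^2/15$. Also $\mathbb E|R|/2=\mathbb E(-R)_+\le\{\mathbb ER^2\Pr(R\le0)\}^{1/2}$. Therefore $\Pr(R\le0)\ge1/60$, and

$$\mathbb P(\Delta\le-\mathsf c\mid\mathcal G)\ge\tfrac1{60}\Pr(\chi_1^2\ge2+\mathsf m/\mathsf c).$$

By Lemma 4, $\mathsf m/a$ and $\mathsf c/a$ converge jointly in law to

$$\sum_{i,j}\frac{p_{ij}^2}{p_{ij}+s_{ij}}\le\sum_ix_i\qquad\text{and}\qquad\frac{\sum_ix_i^2}{(1+q)\sum_ix_i}>0.$$

The first inequality uses $p_{ij}+s_{ij}\ge p_{ij}/(1-q)$. Fatou's lemma now gives the result with

$$\kappa(\nu)=\tfrac1{60}\Pr\Big(\chi_1^2\ge2+2\big(\textstyle\sum_ix_i\big)^2\big/\sum_ix_i^2\Big).$$

By scale invariance, this depends only on $\nu$. □

### S2.5 Proof of Theorem 3

The reciprocal $U_t=1/Y_t$ satisfies $U_t=(rU_{t-1}+b_\star)/G_t$. Its stationary ergodic solution is

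$$U_t=b_\star\sum_{j\ge0}\frac{r^j}{G_tG_{t-1}\cdots G_{t-j}},$$

which converges for $r<\bar r$. Since $\mathbb E[1/G_1]=1/(k-1)$, we have $\mathbb EU_0=b_\star/(k-1-r)$ if $r<k-1$, and $\mathbb EU_0=\infty$ otherwise.

Given the past and $b$, the law of $Y_t$ is $\mathrm{Gamma}(k,rU_{t-1}+b)$. With $z_t=(b-b_\star)/(rU_{t-1}+b_\star)$, the log-likelihood ratio of $b$ against $b_\star$ is

$$\ell_T(b)=\sum_{t=1}^T\{k\log(1+z_t)-z_tG_t\}.$$

This is concave in $b$. By the ergodic theorem, $\ell_T(b)/T$ converges almost surely to $k\,\mathbb E[\log(1+z_1)-z_1]$, which is negative unless $b=b_\star$. Concavity makes the convergence locally uniform on $(0,\infty)$. It also bounds $\ell_T$ outside a neighborhood of $b_\star$ by its values at the ends of that neighborhood, for large $T$. Hence the log-Bayes factor tends to $+\infty$ and the posterior concentrates at $b_\star$. In particular, its mean $\bar b_t$ and variance $v_t$ given $Y_{0:t}$ tend to $b_\star$ and $0$.

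Put $g_t=(k-1)U_t-rU_{t-1}$. At $Y_t$, the predictive log-density of $M_1$ has first derivative $g_t-\bar b_t$ and second derivative $-(k-1)U_t^2+v_t$. Those of $M_2$ are obtained by setting $\bar b_t=v_t=0$. Thus

$$\mathcal H_T(M_2)-\mathcal H_T(M_1)=\sum_{t=1}^T\big(2\bar b_tg_t-\bar b_t^2-2v_t\big).$$

If $r<k-1$, then $g_t$ is integrable with mean $b_\star$, and the average tends to $b_\star^2$.

If $r>k-1$, regroup the terms to obtain

$$\sum_{t=1}^T\bar b_tg_t\le(k-1)B\,U_T+\sum_{t=1}^{T-1}\big\{(k-1)\bar b_t-r\bar b_{t+1}\big\}U_t.$$

The coefficient in braces tends to $(k-1-r)b_\star<0$, and $T^{-1}\sum_{t<T}U_t\to\infty$ almost surely. By stationarity, $U_T/T\to0$ in probability. □

## S3 Proofs of intermediary results

### S3.1 Proof of Lemma 1

For $k\ge1$, write

$$V_t=\frac{1-q}{\lambda}\,q^{k-1}Z(t-k)+V',$$

where $V'$ is the contribution of the jumps in $(t-k,t]$. The variable $V'$ is independent of $Z(t-k)$. Almost surely, it vanishes exactly when there is no such jump, which has probability $q^{\nu k}$. The Gamma law satisfies

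$$e^{-\alpha z}\frac{(\alpha z)^\nu}{\Gamma(1+\nu)}\le\Pr(Z(0)\le z)\le\frac{(\alpha z)^\nu}{\Gamma(1+\nu)}.$$

So the probability in (b) is at most $C_kx^{-\nu}\Pr(0<V'<1/x)=o(x^{-\nu})$. Taking $k=1$ then gives (a).

For (c), start two copies of $Z$ at $z$ and $z'$. Give them the same jump times, and the same jump sizes before time $n/2$. Just before the next jump they differ by at most $|z-z'|e^{-\lambda n/2}$. A shift by $d$ moves an $\mathrm{Exp}(\alpha)$ law by at most $\alpha d$ in total variation. The copies can therefore be made equal by time $n$, except with probability at most

$$\alpha|z-z'|e^{-\lambda n/2}+e^{-\lambda\nu n/2}.$$

Integrating over stationary $z,z'$ and using the Markov property proves (c). □

### S3.2 Proof of Lemma 2

The event $\{W_t>x\}$ requires $|Y_{t-j}-Y_t|<x^{-1/2}$ for $1\le j\le m$. Given $\mathcal G$ and $\varepsilon_t$, these $m$ events are independent, with probabilities at most $(P_{t-j}/x)^{1/2}$. By (s1), $P_{t-j}\le CP_{t-m}$. Conditioning on $\varepsilon_{t-1}$ instead bounds the first event by $(P_t/x)^{1/2}$. Thus

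$$\mathbb P(W_t>x\mid\mathcal G)\le C\min\{\rho^2,(P_t/x)^{1/2}\},\qquad\rho=\min\{1,(P_{t-m}/x)^{m/4}\}.$$

Since $m/4>\max\nu$, Lemma 1(a) gives $\mathbb E_\vartheta\rho\le Cx^{-\nu}$. The upper bound in (a) follows from Cauchy–Schwarz given $\mathcal G$. On $\{P_t\le x/L\}$ the minimum above is at most $\rho L^{-1/4}$, which bounds the first term in (b).

The other two claims follow from $P_t\le W_tQ_t$ and Lemma 1(a). The second event in (b) forces $Q_t>L$, which has probability at most $C/L$ given $\mathcal G$. For the lower bound in (a), note that $P_t>Lx$ and $Q_t\le L$ imply $W_t>x$, and take $L$ to be a large constant. □

Integrating these tail bounds gives, for $\nu<1$ and $\gamma>0$,

$$T\,\mathbb E_\vartheta\big[\min(P_t,\gamma a)+Q_t\min(W_t,\gamma a)\big]\le\frac{C\gamma^{1-\nu}}{1-\nu}\,a. \tag{s6}$$

Union bounds show that the maxima of $P_t$ and $W_t$ over $t\le T$ are $O_P(a)$. By (s6), so are their sums when $\nu<1$. For fixed $\gamma$, only $O_P(1)$ of these variables exceed $\gamma a$.

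### S3.3 Proof of Lemma 3

Let $n=\lfloor T^{1/2}\rfloor$. The proof constructs adapted estimates of $a$, then of the large $P_t$, and then of $(D_t,\psi_t)$. The conditional expectations in (s4) are compared with these estimates.

**Step 1: estimating the scale.** Let $\ell=\lceil\log^2T\rceil$. Let $\hat F$ be the fraction of the indices $i\le n/\ell$ for which $W_{i\ell}>T^{1/m}$. By Lemma 2(a), its mean under $\mathbb P_\vartheta$ is within a factor $C$ of $T^{-\nu/m}\ge T^{-1/4}$. By Lemma 1(c), the joint law of the $W_{i\ell}$ is within $Cne^{-\ell/C}$ of a product law in total variation.

By Chernoff's bound, $\hat F$ is within a factor 2 of its mean on an event $\Omega_T$ satisfying $\mathbb P(\Omega_T^c)=O(T^{-p})$ for every $p$. Let $\hat\nu$ be the projection of $-m\log\hat F/\log T$ onto $[\min\nu,\max\nu]$, and let $\hat a=T^{1/\hat\nu}$. Both are $\mathcal F_n$-measurable, and on $\Omega_T$,

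$$|\hat\nu-\nu|\le C/\log T,\qquad a/C\le\hat a\le Ca.$$

For $\delta>0$, define $B_\delta=\{t:n<t\le T,\ W_t>\delta\hat a\}$. By Lemma 2,

$$|B_\delta|=O_P(1),\qquad\max_{t\in B_\delta}\big(Q_t+P_t/a+a/P_t\big)=O_P(1). \tag{s7}$$

**Step 2: estimating the precisions.** We construct $\mathcal F_t$-measurable variables $\hat P_t$ such that

$$\max_{n<t\le T}|\hat P_t-P_t|=o_P(a). \tag{s8}$$

For $k\ge2$ and $1\le j\le k$, let $w_j=(4k+2-6j)/\{k(k-1)\}$. These weights satisfy $\sum w_j=1$, $\sum jw_j=0$ and $|w_j|\le4/k$. Define

$$\log\hat V_t=\sum_{j=1}^kw_j\log(Y_{t-j}-Y_t)^2-\mathbb E\log\varepsilon_0^2.$$

If there is no jump in $(t-k-1,t]$, then $V_{t-j}=e^{\lambda j}V_t$ for $j\le k$. The weights remove the unknown slope $\lambda$, leaving

$$\log\frac{\hat V_t}{V_t}=\sum_{j=1}^kw_j\big\{\log(\varepsilon_{t-j}+z_j)^2-\mathbb E\log\varepsilon_0^2\big\},$$

where $z_j=-q^{j/2}\varepsilon_t+\beta V_t^{1/2}(q^{-j/2}-q^{j/2})$.

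The variance of $\log(\varepsilon_0+z)^2$ is bounded in $z$, and its mean is Lipschitz in $z$. Conditioning first on $\varepsilon_t$, we find that the last display has mean square at most $C/k+C_kV_t$ given $\mathcal G$. Lemma 1(a,b) and a union bound give, for all $L,\epsilon>0$,

$$\limsup_{T\to\infty}\mathbb P_\vartheta\Big(\exists\,t\in(n,T]:\ P_t>a/L,\ |\log(\hat V_t/V_t)|>\epsilon\Big)\le\frac{CL^\nu}{k\epsilon^2}.$$

Set $\hat P_t=\mathbf 1\{t\in B_\gamma\}/\hat V_t$. By (s7) and the last bound, $\max_{t\in B_\gamma}|\hat P_t-P_t|/a$ tends to zero in probability as $T\to\infty$ and then $k\to\infty$. By Lemma 2(b), the maximum of $P_t/a$ over the remaining $t\in(n,T]$ tends to zero in probability as $T\to\infty$ and then $\gamma\to0$. Bounded convergence transfers these statements from $\mathbb P_\vartheta$ to $\mathbb P$. A diagonal choice of $(\gamma,k)$ proves (s8).

**Step 3: estimating $D_t$ and $\psi_t$.** Fix $\delta>0$. We construct $\mathcal F_t$-measurable $\hat D_t$ and $\hat\psi_t$ such that, on $\{\nu<1\}$,

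$$\max_{t\in B_\delta}\big(|\hat D_t-D_t|/a+|\hat\psi_t-\psi_t|/a^{1/2}\big)=o_P(1). \tag{s9}$$

Note that $|Y_s-\mu|=O_P(a^{-1/2})$ uniformly over the $O_P(1)$ times $s\le T$ with $P_s>\gamma a$, for each fixed $\gamma$. If $\sigma_0=0$, then $\psi_t=P_tY_t-\beta$. By (s7) and (s8), we can take $\hat D_t=\hat P_t$ and $\hat\psi_t=\hat P_tY_t$.

If $\sigma_0>0$, put

$$\tilde S_t=\sum_{n<s\le t}(\hat P_s-\gamma\hat a)_+,\qquad\tilde N_t=\sum_{n<s\le t}(\hat P_s-\gamma\hat a)_+(Y_s-\mu).$$

Define $\hat D_t$ and $\hat\psi_t$ by (s3) with $(\tilde S,\tilde N)$ in place of $(S,N)$, and set them to zero if $\tilde S_t=0$. The formulas do not change when a multiple of $\tilde S$ is added to $\tilde N$. We may thus replace $\mu$ by $Y_1$, so the estimates are $\mathcal F_t$-measurable.

For fixed $\gamma$, by (s8), only $O_P(1)$ terms in these sums are nonzero. Replacing $\hat P_s$ by $P_s$ therefore changes $\tilde S_t$ by $o_P(a)$ and $\tilde N_t$ by $o_P(a^{1/2})$. The drift $\beta V_s$ then contributes $O_P(1)$ to $\tilde N_t$. Also $S_n=o_P(a)$ and $N_n=o_P(a^{1/2})$. Hence, uniformly over $n\le t\le T$,

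$$S_t-\tilde S_t=\sum_{n<s\le t}\min(P_s,\gamma\hat a)+o_P(a),$$

$$N_t-\tilde N_t=\sum_{n<s\le t}\min(P_s,\gamma\hat a)V_s^{1/2}\varepsilon_s+o_P(a^{1/2}).$$

Given $\mathcal G$ and $\varepsilon_{1:n}$, the second sum has independent centered terms, with total variance at most $\sum_s\min(P_s,\gamma\hat a)$. Apply (s6) and Kolmogorov's inequality. After division by $a$ and $a^{1/2}$ respectively, both errors tend to zero in probability, uniformly in $t$, as $T\to\infty$ and then $\gamma\to0$.

Finally, $S_T=O_P(a)$ and $\max_t|N_t|=O_P(a^{1/2})$. By (s7), $a/S_t\le a/P_t=O_P(1)$ on $B_\delta$. The continuity of (s3) and a diagonal choice of $\gamma$ give (s9).

**Step 4: the large terms.** Fix $\epsilon>0$ and an integer $K$. Let $E$ be the event $\{\hat\nu\le1-2\epsilon\}$. For large $T$, we have $\nu\le1-\epsilon$ on $E\cap\Omega_T$. Let $I_t$ be the indicator that $E$ holds and that $t$ is among the first $K$ elements of $B_\delta$. Then $I_t$ is $\mathcal F_t$-measurable and $\sum_tI_t\le K$. Using Lemma 2(a) on $\Omega_T$ and Cauchy–Schwarz on $\Omega_T^c$, we get

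$$\sum_t\mathbb E[I_tQ_t^2]\le C_\delta.$$

Let $A_t$ be either $(\psi_t^2-D_t)/W_t$ or $\psi_t/W_t^{1/2}$. In both cases $|A_t|\le Q_t$. By (s7) and (s9), there are $\mathcal F_t$-measurable $\hat A_t$ with $\max_tI_t|\hat A_t-A_t|=o_P(1)$. Let $\hat A_t^L$ be the projection of $\hat A_t$ onto $[-L,L]$. Then

$$\begin{aligned}
\sum_t\mathbb E\big[I_t|A_t-\mathbb E_tA_t|\big]&\le2\sum_t\mathbb E\big[I_t|A_t-\hat A_t^L|\big]\\
&\le2K\,\mathbb E\min\big\{2L,\max_tI_t|\hat A_t-A_t|\big\}+2C_\delta/L.
\end{aligned}$$

Letting $T\to\infty$ and then $L\to\infty$ shows that the left side tends to zero. We have $\max_tW_t=O_P(a)$ and $\max_tI_tQ_t=O_P(1)$, so (s4) gives $\sum_tI_t|H_t-H_t^\circ|=o_P(a)$. Since $K$ is arbitrary and $|B_\delta|=O_P(1)$,

$$\mathbf 1_E\sum_{t\in B_\delta}|H_t-H_t^\circ|=o_P(a). \tag{s10}$$

**Step 5: the remaining terms.** For $t>n$, the variables $\mathbf 1_E$, $\hat a$ and $W_t$ are $\mathcal F_t$-measurable. By (s5),

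$$\begin{aligned}
\mathbb E\Big[\frac{\mathbf 1_E}{\hat a}\sum_{t\in(n,T]\setminus B_\delta}\big(|H_t|+|H_t^\circ|\big)\Big]
&\le5\sum_{n<t\le T}\mathbb E\big[\mathbf 1_EQ_t\min(W_t/\hat a,\delta)\big]\\
&\le C_\epsilon\delta^\epsilon+o(1)
\end{aligned}$$

for $\delta\le1$. The last step uses (s6) on $\Omega_T$ and Cauchy–Schwarz on $\Omega_T^c$.

The terms with $m<t\le n$ contribute at most

$$3\max_{m<t\le n}W_t\sum_{m<t\le n}(Q_t+\mathbb E_tQ_t)=O_P(n^{1/\nu+1}).$$

This is $o_P(a)$ because $\nu<1$. The finitely many terms with $t\le m$ are almost surely finite.

Combining these bounds with (s10) and letting $\delta\to0$ proves the lemma on $E$. Since $\mathbb P(\{\nu\le1-3\epsilon\}\setminus E)\to0$ and $\epsilon$ is arbitrary, it holds on $\{\nu<1\}$. □

### S3.4 Proof of Lemma 4

All probabilities are under $\mathbb P_\vartheta$. Let $X_t=P_t$ if there is a jump in $(t,t+1]$, and $X_t=0$ otherwise. By Lemma 1(a), $T\Pr(X_0>xa)\to cx^{-\nu}$ for every $x>0$.

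**Step 1: the ends of the stretches.** We use the complete Poisson convergence theorem (Leadbetter et al., 1983, Section 5.7). Suppose that a stationary strongly mixing sequence has the tail behavior above and satisfies

$$\lim_{K\to\infty}\limsup_{T\to\infty}\ T\sum_{1\le h\le T/K}\Pr(X_0>xa,\,X_h>xa)=0\quad\text{for all }x>0. \tag{s11}$$

Then, on $[0,1]\times(\delta,\infty)$ for every $\delta>0$, the points $(t/T,X_t/a)$ converge in law to the Poisson process $(u_i,x_i)$.

We check (s11) in three ranges of $h$.

- By Lemma 1(c), the lags $h\ge\log^2T$ contribute at most $C_x/K+o(1)$.
- By Lemma 1(b), the lag $h=1$ contributes $o(1)$.
- Let $2\le h<\log^2T$. If $X_0>0$, there is a last jump in $(0,h-1]$. Let $J$ be its size and $A$ its age at time $h-1$. These are independent of $P_0$, and $V_h\ge Je^{-\lambda A}/C$. For $z\le1$, the probability that this jump exists and $Je^{-\lambda A}\le z$ is at most $\alpha z^{1/2}+z^{\nu/2}$. So each term of the sum is $O(T^{-3/2})$, and these lags contribute $o(1)$.

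**Step 2: the full stretches.** Fix $\delta$ and $k$. Let $t'$ be the first integer $t'\ge t$ with a jump in $(t',t'+1]$. The variable $t'-t$ is geometric and independent of $P_t$. By Lemma 1(a,b), outside an event of probability at most $C_\delta q^{\nu k}+o(1)$, every $t\in[1,T]$ with $P_t>\delta a$ satisfies

$$k+2<t\le T-k,\qquad t'\le t+k,\qquad P_t\le\delta q^{-k}a,$$

and has no jump in $(t-k-1,t]$.

On this event, (s1) shows that the values $P_t$ exceeding $\delta a$ are exactly the values $q^jX_s$, with $s\le T$ and $j\ge0$, that exceed $\delta a$. They occur at the times $s-j$. Now let $T\to\infty$ and then $k\to\infty$. The time-ordered list of the $P_t/a$ exceeding $\delta$ converges in law to the list of the $p_{ij}$ exceeding $\delta$, ordered by increasing $u_i$ and then by decreasing $j$.

**Step 3: removing the truncation.** Let $R_\delta=\sum_{t\le T}P_t\mathbf 1\{P_t\le\delta a\}$. By (s6), $\mathbb ER_\delta/a\to0$ as $\delta\to0$, uniformly in $T$. This proves the claim for $(P_t)$, and hence the lemma when $\sigma_0=0$.

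When $\sigma_0>0$, we have $D_t=F(P_t,S_{t-1})$ with $F(p,s)=ps/(p+s)$ and $F(0,0)=0$. Let $D_t^\delta$ be computed after replacing $\sigma_0^{-2}$, and every $P_s\le\delta a$, by zero. By Step 2, the nonzero $D_t^\delta/a$ converge jointly with that list to the similarly truncated weights $d_{ij}^\delta$.

Since $F(p,s)\le p$ and $|F(p,s)-F(p,s')|\le\min(p,|s-s'|)$,

$$\sum_t|D_t-D_t^\delta|\le\sum_t\min\big(P_t,\ \sigma_0^{-2}+R_\delta\big).$$

By (s6), the right side divided by $a$ tends to zero in probability as $T\to\infty$ and then $\delta\to0$. Finally, $d_{ij}^\delta\uparrow d_{ij}$ as $\delta\to0$, and $\sum d_{ij}<\infty$. The truncated limits therefore converge in $\ell^1$, which completes the proof. □
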